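# Counting and Weighing Mixtures of Graphs from Fewer Cascades than Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unlabeled epidemic cascades generated by a mixture of graphs on $N$ nodes. Learning the edge weights of a mixture of two graphs is known to take about $N$ cascades in the worst case. We ask how far this can be improved if we only want the number of components or their priors.

Suppose that the weights are separated by a constant $\Delta$, that the priors are bounded away from zero, and that a constant fraction of the nodes have degree at least three. Up to log factors, $N^{3/4}$ cascades suffice to tell two graphs from one, and $N^{5/6}$ suffice to estimate the two priors. With degree $2K-2$ in place of three, $N^{1-1/(2K)}$ cascades suffice to tell $K$ graphs from fewer.

Our main result is that none of these exponents can be improved on *any* graph of bounded degree, even a known one, by an algorithm whose sample complexity is polynomial in $1/\Delta$. The hard instances have small constant weights and separation $N^{-\gamma}$, with $\gamma>0$ arbitrarily small. On graphs whose connected components have bounded size, the lower bounds also hold for every small enough fixed $\Delta$.

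## 1 Introduction

Diseases, rumors and malware spread along the edges of a network, and the cascades they leave behind are often our only view of that network. Netrapalli and Sanghavi [9] and Abrahao et al. [1] bounded the number of cascades needed to recover a single graph.

Hoffmann, Basu, Goel and Caramanis [7] introduced the problem in which each cascade spreads on one of two graphs and its label is hidden. They recover the weights of a balanced, separated, connected mixture with at least three edges from $O(N\log N)$ cascades, and they show that $\Omega(N)$ can be necessary. When the priors are unknown, they propose to learn them at one node of degree at least three. This also takes $\Omega(N)$ cascades, since that node starts a $1/N$ fraction of them. Sharma et al. [11] estimate the weights and priors of such a mixture with EM. Their learnability guarantee assumes that the state of every edge is observed, and needs far more than $N$ samples.

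However, there are often fewer cascades than nodes. The two Twitter datasets in [11] have 111 and 992 cascades, on thousands of users. In this regime we may still ask simpler questions. Do false stories and true stories travel on different graphs at all? If so, does the rarer kind make up half of the traffic, or one percent of it? We determine the exponent of $N$ in the cost of these questions.

The closest work is on conditional independence testing. Canonne, Diakonikolas, Kane and Stewart [4] test many $2\times2$ tables for independence, using an unbiased estimator that needs four samples from one table. They also construct random tables for which three samples reveal nothing. Our algorithms follow their method. For telling two graphs from one on disjoint two-edge paths, the exponent $3/4$ is essentially their argument with equally likely tables.

Two further difficulties arise on a network. First, a cascade can involve any number of edges, so we need moment matching in every dimension, for any number of components and for any two priors. Second, a connected graph does not break into independent tables. Two gadgets that are each uninformative can become informative when one cascade crosses both, because it carries the same label in each. On an expander, such crossings cannot be made rare by cutting the graph into small pieces. We cancel their effect by planting successively rarer corrections on top of one another.

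### 1.1 Contributions

To our knowledge, these are the first sublinear algorithms and the first matching lower bounds for these tasks on cascades.

**Algorithms:** Under the separation, prior and degree conditions above, we test the number of components with $\tilde O(N^{1-1/(2K)})$ cascades, and estimate the priors of two components with $\tilde O(N^{5/6})$. The graph is unknown and its degrees may be unbounded.

**Lower bounds on every graph:** On every graph of bounded degree, these exponents are necessary for mixtures with small constant weights and separation $N^{-\gamma}$. For example, $N^{5/6}$ complete cascades cannot distinguish a 50–50 mixture from a 99–1 mixture.

**Dependence on the separation:** For two components, the worst case over bounded-degree graphs, not necessarily connected, is $\Theta(N^{3/4}/\Delta^2)$ for detection and $\Theta(N^{5/6}/\Delta^2)$ for distinguishing two fixed priors. This holds for small $\Delta$, as long as these quantities are sublinear.

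## 2 Preliminaries

We use the model of [7], with any number of components.

### 2.1 Mixture Model

A mixture consists of $K$ weighted undirected graphs on a common set $V$ of $N$ nodes, with positive priors $\alpha_1,\dots,\alpha_K$ summing to one. Edge $e$ has weight $p^i_e\in[0,1]$ in component $i$. We write $G=(V,E)$ for the union of the graphs, and $d\ge2$ for an upper bound on its degrees.

The mixture is **$\Delta$-separated** if $|p_e^i-p_e^j|\ge\Delta$ for all $e\in E$ and $i\ne j$. In [7] this is required only on edges common to both graphs. A mixture separated in that sense is $\min(\Delta,p_{\min})$-separated in ours, where $p_{\min}$ is the smallest nonzero weight. In our lower bounds, all components have the same edge set.

### 2.2 Spreading Process and Observation Model

Cascades are independent. Each draws a hidden label $i$ with probability $\alpha_i$ and, independently, a uniform source, which is infected at time $0$. A node infected at time $t$ makes one attempt on each neighbor that is still susceptible, and is then removed. An attempt along $e$ succeeds independently with probability $p^i_e$, and infects the neighbor at time $t+1$. We observe the source and all successful attempts, with their times.

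Each edge is attempted at most once. We may therefore declare each edge open with probability $p_e^i$ in advance, and the cascade is then a function of the source and the open edges.

### 2.3 Learning Objective

Our lower bounds concern two testing problems. In both, the weights are unknown.

- **Count($K$)**, for $K\ge2$. Under $H_1$ there are $K$ components with equal priors. Under $H_0$ there are $K-1$ components with priors $(2/K,1/K,\dots,1/K)$. Its *order* is $r=2K$.
- **Prior($a,b$)**, for distinct $a,b\in(0,1/2]$. There are two components, with priors $(a,1-a)$ under $H_1$ and $(b,1-b)$ under $H_0$. Its *order* is $r=6$.

Count(2) asks us to tell a balanced mixture from a single graph. A test *solves* a problem on a class of mixtures if it is correct with probability at least $2/3$ on each of them.

### 2.4 Where do the exponents come from?

With about $N^{1-1/r}$ cascades, we first see nodes that are the source of $r$ of them. At such a node we can estimate, without bias, any polynomial of degree $r$ in the law of a cascade. To add these estimates over nodes with unrelated weights, we need a polynomial whose sign is known.

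The covariance of two edges has degree two and vanishes for a single graph. In a mixture it can have either sign, so we square it and get degree four. Likewise, the third central moment of three edges vanishes for a balanced mixture, and its square has degree six. We will show that no polynomial of lower degree does either job for all weights, however many edges it involves.

## 3 Main Results

### 3.1 Upper Bounds

**Condition 1.** The mixture is $\Delta$-separated and all its priors are at least $\alpha_{\min}>0$.

**Condition 2($J$).** At least $\rho N$ nodes have degree at least $J$ in $G$, where $\rho>0$.

**Theorem 1.** *The following algorithms exist. They do not know $G$, and they succeed with probability at least $2/3$ whenever the stated number of cascades is at most $N$. The constants depend only on $K,\rho,\alpha_{\min}$, and one may always take $d=N$.*

1. *A test that distinguishes mixtures of $K$ graphs satisfying Conditions 1 and 2($2K-2$) from all mixtures of fewer graphs, using*
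$$O\!\left(\frac{N^{1-1/(2K)}\log^{1/K}d}{\Delta^{2K-2}}\right)\text{ cascades.}$$
2. *An estimator of the smaller prior within $\epsilon\le1/2$, for mixtures of two graphs satisfying Conditions 1 and 2(3), using*
$$O\!\left(\frac{N^{5/6}\log^{1/3}d}{\Delta^{2}\,\epsilon^{2/3}}\right)\text{ cascades.}$$

### 3.2 Lower Bounds

Fix either problem of Section 2.3, and let $r$ be its order. Constants may depend on this choice. In both theorems the test knows $G$, and every component has edge set $E$.

**Theorem 2.** *For every $d\ge2$ and $\gamma\in(0,1)$ there are $w>0$ and $N_0$ with the following property. Let $G$ be any graph with $N\ge N_0$ nodes and maximum degree at most $d$. Then no test using at most $N^{1-1/r}$ cascades solves the problem on the $N^{-\gamma}$-separated mixtures on $G$ with all weights in $[w,3w]$.*

Since $\gamma$ is arbitrary, no family of bounded-degree graphs admits a sample bound $N^{c}\,\mathrm{poly}(1/\Delta)\,f(p_{\min})$ with $c<1-1/r$, for any function $f$. When $G$ is connected, the two-component instances satisfy both conditions of [7].

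**Theorem 3.** *For every $s$ there are $c,\Delta_0>0$ with the following property. Suppose every connected component of $G$ has at most $s$ edges, and $\Delta\le\Delta_0$. Then solving the problem on the $\Delta$-separated mixtures on $G$ with weights in $[1/4,3/4]$ requires at least $c\min(N,\ N^{1-1/r}/\Delta^2)$ cascades.*

**Remark on tightness:** Disjoint cliques on $2K$ nodes satisfy the degree conditions of Theorem 1. So, for bounded degree and small fixed $\Delta$, Theorem 1 is optimal in $N$ up to a constant factor. For $K=2$ it is optimal in $\Delta$ as well. This covers $CN^{-1/8}\le\Delta\le\Delta_0$ for Count(2), and $CN^{-1/12}\le\Delta\le\Delta_0$ for Prior($a,b$), with $C$ a constant.

Section 4 proves Theorem 1, Section 5 proves Theorem 2, and Appendix A proves Theorem 3.

## 4 Sublinear Algorithms

### 4.1 Overview of Algorithm 1

As we do not know the neighbors of a node $u$, we isolate them at random. A *coloring for $u$* draws $t$ uniformly from $\{1,2,4,\dots,2^{\lceil\log_2d\rceil}\}$, and gives every other node an independent uniform color in $\{1,\dots,Jt\}$. For a cascade with source $u$ and $l\le J$, let $Z_l$ indicate that some node of color $l$ is infected at time $1$. Let $P_u$ be the law of $Z=(Z_1,\dots,Z_J)$ given the coloring. Given the label as well, the $Z_l$ are independent.

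Call the coloring *good* if each of the first $J$ colors appears on exactly one neighbor of $u$. Suppose $D=\deg(u)\ge J$. Given that $t$ is the power of two in $[D,2D)$, the coloring is good with probability
$$J!\binom DJ(Jt)^{-J}(1-1/t)^{D-J}\ge (2J^2)^{-J}/e .$$
Overall, it is good with probability $\Omega(1/\log d)$.

Let $\psi$ be a fixed polynomial of degree at most $r$ in the probabilities of a law on $\{0,1\}^J$. In each monomial, replace the $j$-th factor by the corresponding indicator for the $j$-th sample. This gives a bounded unbiased estimator $\hat\psi$ from $r$ samples.

> **Algorithm 1.** *Input:* $M\le N$ cascades and the polynomial $\psi$.
>
> 1. Draw $M'\sim\mathrm{Poisson}(M/2)$ and keep the first $M'$ cascades. Give up if $M'>M$.
> 2. For each node $u$ that is the source of at least $r$ kept cascades, draw a fresh coloring, and let $W_u$ be $\hat\psi$ evaluated on the first $r$ of them. For other nodes, set $W_u=0$.
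> 3. Return $\frac1{\kappa N}\sum_uW_u$, where $\kappa=\Pr[\mathrm{Poisson}(M/2N)\ge r]$.

**Claim 1.** *Let $\bar\psi=\frac1N\sum_u\mathbb E\,\psi(P_u)$ and $0<\xi\le1$. If $C_\psi N^{1-1/r}\xi^{-2/r}\le M\le N$ for a large enough constant $C_\psi$, then Algorithm 1 estimates $\bar\psi$ within $\xi$ with probability at least $9/10$.*

*Proof.* We give up with probability at most $2/M$, so we may analyze the version with an unlimited supply of cascades. The $W_u$ are then independent, with mean $\kappa\,\mathbb E\,\psi(P_u)$ and variance $O(\kappa)$. The output has mean $\bar\psi$ and variance $O(1/(\kappa N))$. Since $\kappa\ge (M/2N)^r/(2\,r!)$, Chebyshev's inequality gives the claim. ∎

### 4.2 Counting the Components

We use the standard rank argument for latent class models [2]. Take $J=2K-2$, and write $P_u$ as a matrix indexed by the first $K-1$ and the last $K-1$ bits. Then
$$P_u=A_1\,\mathrm{diag}(\alpha)\,A_2^{\top},$$
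where the $i$-th columns of $A_1$ and $A_2$ are the laws of the two halves in component $i$. Let $\psi$ be the sum of the squares of the $K\times K$ minors. It is nonnegative and has degree $2K$.

*Proof of Theorem 1.1.* With fewer than $K$ components, $\psi(P_u)=0$. With $K$ components, the Cauchy–Binet formula gives
$$\psi(P_u)=(\alpha_1\cdots\alpha_K)^2\det(A_1^\top A_1)\det(A_2^\top A_2).$$

Suppose the coloring is good, and let $m_l^i$ be the mean of $Z_l$ in component $i$. Following [6], we use product test vectors $\phi_i(z)=\prod_{l<i}(z_l-m^l_l)$. The vector $\phi_i$ is orthogonal to the first $i-1$ columns of $A_1$. Its inner product with column $i$ is at least $\Delta^{i-1}$ in absolute value, and $\|\phi_i\|_2^2\le2^{K-1}$. Gram–Schmidt therefore gives $\det(A_1^\top A_1)\ge(\Delta/2)^{K(K-1)}$, and the same holds for $A_2$.

By Condition 2, $\bar\psi=\Omega(\Delta^{2K(K-1)}/\log d)$. Apply Claim 1 with $\xi$ equal to a third of this bound. ∎

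### 4.3 Learning the Priors

Take $J=3$. Let $\sigma_{lm}$ be the covariances of the bits, and $\sigma_{123}$ their third central moment. Define
$$\psi_1=\sigma_{123}^2,\qquad \psi_2=\sigma_{123}^2+4\sigma_{12}\sigma_{13}\sigma_{23}.$$
Both have degree at most six. The second is Cayley's hyperdeterminant [12].

*Proof of Theorem 1.2.* Let the priors be $(\alpha,1-\alpha)$ with $\alpha\le1/2$, and put $\delta_l=m_l^1-m_l^2$. Then
$$\sigma_{lm}=\alpha(1-\alpha)\delta_l\delta_m,\qquad\sigma_{123}=\alpha(1-\alpha)(1-2\alpha)\delta_1\delta_2\delta_3 .$$
For every node and coloring, it follows that $\psi_2=(\alpha(1-\alpha)\delta_1\delta_2\delta_3)^2$ and $\psi_1=(1-2\alpha)^2\psi_2$. Hence $\bar\psi_2=\Omega(\Delta^6/\log d)$ and $\bar\psi_1/\bar\psi_2=(1-2\alpha)^2$.

By Claim 1, the stated number of cascades estimates both averages within $\epsilon^2\bar\psi_2$, with probability at least $4/5$. Their ratio $\hat q$, clipped to $[0,1]$, is then within $4\epsilon^2$ of $(1-2\alpha)^2$. So $(1-\sqrt{\hat q})/2$ is within $\epsilon$ of $\alpha$. ∎

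## 5 Lower Bounds on Every Graph

Throughout this section, $k=r-1$. We construct random weights under the two hypotheses for which any $k$ cascades have almost the same joint law.

Hypothesis $h\in\{0,1\}$ has $K_h$ components and priors $\alpha^h$. An **array** on a finite edge set $S$ is an element $x\in\mathbb R^{K_h\times S}$, with rows $x^i$ and columns $x_e$. It is $\eta$-separated if the entries of each column differ pairwise by at least $\eta$. The weights will be affine functions of the entries.

A **pattern** is a tuple $\tau=(T_1,\dots,T_k)$ of possibly empty edge sets. Its support is $U(\tau)=\bigcup_jT_j$. Define
$$Y_T^h(x)=\sum_i\alpha_i^h\prod_{e\in T}x_e^i,\qquad \Phi^h_\tau(x)=\prod_{j=1}^kY^h_{T_j}(x).$$
If the entries lie in $[-1,1]$, then
$$|\Phi^h_\tau(x)|\le\prod_{e\in U(\tau)}\|x_e\|_\infty. \tag{1}$$
For a pair $x=(x^{(0)},x^{(1)})$ of random arrays, one for each hypothesis, the **discrepancy** is
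$$D_\tau(x)=\mathbb E\,\Phi_\tau^1(x^{(1)})-\mathbb E\,\Phi_\tau^0(x^{(0)}).$$

### 5.1 No Polynomial of Degree $k$ Separates the Hypotheses

**Lemma 1.** *Let $S$ be finite, and let $F^h=\sum_\tau c_\tau\Phi_\tau^h$, where the sum is over patterns in $S$ and the coefficients do not depend on $h$. Suppose $F^1\ge0$ and $F^0\le0$ on all arrays with entries in $[-1,1]$. Then $F^0$ and $F^1$ are identically zero.*

We first reduce nonnegative polynomials in two rows $p,q\in\mathbb R^S$ to a simple form.

**Claim 2.** *Let $\mathcal V$ be a finite-dimensional space of vector-valued polynomials in $(p,q)$, closed under all substitutions $(p_e,q_e)\mapsto(m+tp_e,m+tq_e)$. Suppose it has a nonzero element whose entries are nonnegative on the cube $[-1,1]^{2\times S}$. Then it contains $c\,Q$, where $c$ is a nonzero nonnegative vector and $Q=\prod_e(p_e-q_e)^{j_e}$ with all $j_e$ even.*

*Proof.* Let $H$ be the given element, and fix $e$. Write $H=(p_e-q_e)^jH'$ with $j$ maximal. Choose $m\in(-1,1)$ such that $H'|_{p_e=q_e=m}$ is not zero. Apply the substitution, divide by $t^j$, and let $t\downarrow0$. The limit is
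$$(p_e-q_e)^j\,H'|_{p_e=q_e=m}.$$
It is nonzero and lies in $\mathcal V$. It is nonnegative on the cube, since for small $t$ the substitution maps the cube into itself. Repeating this for every $e$ gives $c\,Q$ with $c\neq0$. Nonnegativity forces even exponents and $c\ge0$. ∎

Define the **width** of a monomial $\prod_{i,e}(x^i_e)^{n_{ie}}$ to be $\sum_i\max_en_{ie}$. When we expand $\Phi^h_\tau$, each of its $k$ factors selects one row and is multilinear in that row. So every monomial of $F^h$ has width at most $k$.

**Claim 3.** *Let $K\ge2$, and let $H$ be a nonzero polynomial that is nonnegative on $\mathbb R^{K\times S}$. Suppose $H$ vanishes whenever two rows differ in at most one coordinate. Then $H$ has a monomial of width at least $2K$.*

*Proof.* Let $K=2$, and suppose the claim fails. Consider the polynomials that have the vanishing property and whose monomials all have width at most three. They form a space to which Claim 2 applies, so it contains some $Q$. The vanishing property forces at least two exponents of $Q$ to be positive, hence at least two. If $j_e>0$, the monomial $p_e^{j_e}\prod_{f\ne e}q_f^{j_f}$ of $Q$ has width at least four, a contradiction.

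Now let $K>2$. The polynomial $H$ depends on some variable $x_e^K$, since otherwise setting $x^K=x^1$ would show that $H=0$. By nonnegativity, its degree $j$ in this variable is even, and the leading coefficient is a nonzero nonnegative polynomial. Fix the other variables of row $K$ at values that keep this coefficient nonzero. The result is a polynomial in $K-1$ rows with the vanishing property. By induction it has a monomial of width at least $2K-2$. That monomial comes from a monomial of $H$ containing $(x_e^K)^j$, which has width at least $2K$. ∎

*Proof of Lemma 1 for Count($K$).* By the choice of priors,
$$F^0(x^1,\dots,x^{K-1})=F^1(x^1,x^1,x^2,\dots,x^{K-1}).$$
The two sign conditions give $F^0=0$. Since $F^1$ is symmetric in its rows, it vanishes whenever two rows agree. If two rows differ in only one coordinate, replacing both by their average changes no $Y^1_T$. So $F^1$ vanishes there too.

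Suppose $F^1\ne0$. Let $H(x)=\lim_{t\downarrow0}t^{-n}F^1(tx)$ be its lowest nonzero homogeneous part, of degree $n$. Then $H$ is nonnegative everywhere and has the vanishing property. Claim 3 gives a monomial of $F^1$ of width at least $2K>k$, a contradiction. ∎

*Proof of Lemma 1 for Prior($a,b$).* Here $k=5$. A substitution in coordinate $e\in T$ turns $Y^h_T$ into $mY^h_{T\setminus\{e\}}+tY^h_T$ for both $h$. So Claim 2 applies to the space of all pairs $(F^1,-F^0)$. If the lemma fails, we may assume
$$F^1=c_1Q,\qquad F^0=-c_0Q,$$
where $c_0,c_1\ge0$ are not both zero. We show that $c_0=c_1=0$ in each of three cases.

- **No exponent is positive.** At the zero array $F^1=F^0$, so $c_1=-c_0$.
- **Only $j_e$ is positive.** Set all other columns to zero. Then $F^h$ depends only on $\alpha^h_1p_e+\alpha^h_2q_e$, and it vanishes when $p_e=q_e$. So $c_h=0$.
- **$j_e$ and another exponent are positive.** Let $\mu=p_e^{j_e}\prod_{f\ne e}q_f^{j_f}$, and let $\bar\mu$ be the same monomial with $p$ and $q$ exchanged. Both have coefficient $1$ in $Q$.

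In the last case, expand $\sum_\tau c_\tau\Phi_\tau$ with general priors $(\alpha,1-\alpha)$. To produce $\mu$, at least two of the five factors must select $p$, and at least two must select $q$. The coefficient of $\mu$ is therefore
$$g(\alpha)=u\,\alpha^2(1-\alpha)^3+v\,\alpha^3(1-\alpha)^2$$
for some constants $u,v$. By symmetry, the coefficient of $\bar\mu$ is $g(1-\alpha)$. The two coefficients sum to $(u+v)\alpha^2(1-\alpha)^2$, so
$$2c_1=(u+v)a^2(1-a)^2,\qquad -2c_0=(u+v)b^2(1-b)^2 .$$
This forces $u+v=0$, and hence $c_0=c_1=0$. ∎

### 5.2 Local Gadgets

We now pass from polynomials to distributions by convex duality, as is usual in moment-matching lower bounds [3, 8, 13]. Part (a) below gives exact matching. Part (b) gives the freedom to cancel errors, which is what we need on a connected graph.

**Lemma 2.** *For every $s$ there are $\eta,B>0$ such that the following holds whenever $1\le|S|\le s$. Call a pair $y$ of random arrays on $S$ a gadget if both arrays are always $\eta$-separated, with entries in $[-1,1]$.*

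*(a) There is a gadget with $D_\tau(y)=0$ for all patterns in $S$.*

*(b) Let $x$ be a pair of bounded random arrays on $S$, and let $\mathcal T$ be a set of patterns in $S$. Put*
$$\pi=B\max\{|D_\tau(x)|:\tau\in\mathcal T,\ U(\tau)=S\},$$
*with $\max\emptyset=0$. Then there is a gadget such that*
$$\pi\,D_\tau(y)=-D_\tau(x)\,\mathbf 1\{U(\tau)=S\}\qquad\text{for all }\tau\in\mathcal T.$$

*Proof.* (a) Let $\Phi^h=(\Phi^h_\tau)_\tau$. Let $O^h$ be the set of arrays with entries in $(-1,1)$ and distinct entries in each column. It is open and dense in the cube. Let $\mathcal C^h$ be the convex hull of $\Phi^h(O^h)$.

If two nonempty convex sets in Euclidean space have disjoint relative interiors, then some hyperplane weakly separates them and does not contain both [10, Theorem 11.3]. The empty pattern gives the constant function $1$, so Lemma 1 rules out such a hyperplane here. Thus some point $z$ is in the relative interior of both $\mathcal C^0$ and $\mathcal C^1$.

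Choose finitely many points of $\Phi^h(O^h)$ that affinely span $\mathcal C^h$, and let $\bar z$ be their average. For small $t>0$ we can write $z=t\bar z+(1-t)z'$ with $z'\in\mathcal C^h$. Hence $z$ is the mean of $\Phi^h$ under a probability measure $\nu^h$ with finite support $\mathcal X^h\subset O^h$, where $\Phi^h(\mathcal X^h)$ affinely spans $\mathcal C^h$. Fix one such choice for each value of $|S|$. Finiteness gives $\eta$, and $(\nu^0,\nu^1)$ is the required gadget.

(b) Let $\mathcal W^h$ be the linear span of the differences $\Phi^h(\zeta)-\Phi^h(\zeta')$ over all real arrays $\zeta,\zeta'$. A polynomial that is constant on $O^h$ is constant everywhere. So $\mathcal W^h$ is already spanned by differences within $\mathcal X^h$.

For $A\subseteq S$, let $\zeta|_A$ be $\zeta$ with the columns outside $A$ set to zero. Then $\Phi^h_\tau(\zeta|_A)=\Phi^h_\tau(\zeta)\mathbf 1\{U(\tau)\subseteq A\}$, and so
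$$\Phi_\tau^h(\zeta)\,\mathbf 1\{U(\tau)=S\}=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\Phi^h_\tau(\zeta|_A).$$
The signs sum to zero, so this vector lies in $\mathcal W^h$. Taking expectations, the vector $v_\tau=D_\tau(x)\mathbf 1\{U(\tau)=S\}$ lies in $\mathcal W^0+\mathcal W^1$.

Therefore there are signed measures $\lambda^h$ on $\mathcal X^h$, each of total mass zero, with
$$\int\Phi_\tau^1\,d\lambda^1-\int\Phi_\tau^0\,d\lambda^0=-v_\tau\qquad(\tau\in\mathcal T).$$
As $|S|$ and $\mathcal T$ vary, only finitely many coefficient matrices occur in this linear system. So it has a solution whose atoms are at most $B'\max_{\tau\in\mathcal T}|v_\tau|$ in absolute value, with $B'$ depending only on $s$ and the problem.

Let $B$ be $B'$ divided by the smallest atom of any of the measures $\nu^h$. If $\pi>0$, the measures $\nu^h+\lambda^h/\pi$ are probability measures, and they give the gadget. If $\pi=0$, any gadget works. ∎

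### 5.3 Patching the Gadgets

Distances between edges are measured in the line graph of $G$. Given an integer $R\ge1$, call a pattern **local** if each $T_j$ has diameter at most $R$. Different sets $T_j$ may be far from one another.

**Lemma 3.** *For all $d\ge2$ and $L\ge1$ there are $C,\eta>0$ with the following property. For every graph of maximum degree at most $d$, every $R\ge1$ and every $0<\theta\le e^{-CR}$, there is a pair $x$ of random arrays on $E$, with entries in $[-1,1]$, such that for both $h$:*

1. *$x^{(h)}$ is always $\eta\theta$-separated;*
2. *the restrictions of $x^{(h)}$ to edge sets at pairwise distance more than $CR$ are mutually independent;*
3. *$\mathbb E\prod_{e\in U}\|x^{(h)}_e\|_\infty\le e^{CR}\theta^{|U|}$ whenever $|U|\le L$;*
4. *$|D_\tau(x)|\le e^{CR}\theta^L$ for every local pattern $\tau$.*

*Proof.* We prove the statement with $\theta^n$ in place of $\theta^L$ in property 4, by induction on $n=1,\dots,L$. The constants may change at each of these finitely many steps. Write $f\lesssim g$ if $f\le e^{C'R}g$ for a constant $C'$ that depends only on $d$, $L$ and the problem.

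For $n=1$, take the deterministic arrays with entries $x^i_e=i\theta/K_h$. Property 4 follows from (1), and the others are immediate.

Suppose $x$ satisfies the statement for some $n<L$, and let $\ell=CR$ be its range of dependence.

**Construction.** Let $\mathcal S$ be the family of nonempty sets of at most $L$ edges with diameter at most $\ell'=k(\ell+R)$. Balls of radius $\ell'$ contain $\lesssim1$ edges, so each edge lies in $\lesssim1$ members of $\mathcal S$.

For each $S\in\mathcal S$, apply Lemma 2(b) with $s=L$ to the restriction of $x$ to $S$, taking $\mathcal T$ to be the local patterns in $S$. This gives a number $\pi_S$ and a gadget $y_S$. Property 4 bounds $\pi_S$ in one way, and (1) with property 3 bounds it in another:
$$\pi_S\lesssim\min(\theta^n,\theta^{|S|}). \tag{2}$$
By enlarging the constant in the assumption on $\theta$, we may assume $\pi_S\le1$.

Under hypothesis $h$, make each $S$ *active* with probability $\pi_S$ and draw $y^{(h)}_S$. All these choices are independent of each other and of $x^{(h)}$. Fix an order on $\mathcal S$. In the new array $\tilde x^{(h)}$, an edge takes its column from the gadget of the first active set containing it. If there is none, it keeps its old column.

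**Properties 1 and 2.** Every column comes from the old array or from a gadget, so separation is preserved. No member of $\mathcal S$ meets two sets at distance more than $\ell'$, so the new range of dependence is at most $\ell'$.

**Property 3.** Let $|U|\le L$. The columns on $U$ come from the old array and from at most $|U|$ active sets. Summing over the families $\mathcal F$ of at most $|U|$ members of $\mathcal S$ that all meet $U$,
$$\mathbb E\prod_{e\in U}\|\tilde x^{(h)}_e\|_\infty\le\sum_{\mathcal F}\ \prod_{S\in\mathcal F}\pi_S\cdot\mathbb E\prod_{e\in U\setminus\bigcup\mathcal F}\|x^{(h)}_e\|_\infty .$$
There are $\lesssim1$ such families. By (2) and the old property 3, each term is $\lesssim\theta^{|U|}$.

**Property 4.** Let $\tau$ be local, with support $U$. If $U$ is empty, the discrepancy is zero. If $|U|>L$, apply (1) and the new property 3 to $L$ edges of $U$. This gives $|D_\tau(\tilde x)|\lesssim\theta^L\le\theta^{n+1}$.

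So assume $1\le|U|\le L$. Let $\Pi$ be the sum of $\pi_S$ over the sets that meet $U$. By (2), $\Pi\lesssim\theta^n$. We split $\mathbb E\,\Phi^h_\tau(\tilde x^{(h)})$ according to which of these sets are active.

- *None is active.* This has probability at least $1-\Pi$, and $|\mathbb E\,\Phi^h_\tau(x^{(h)})|\lesssim\theta$. The contribution is $\mathbb E\,\Phi^h_\tau(x^{(h)})$, up to an error $\lesssim\Pi\theta$.
- *At least two are active.* The contribution is at most $\Pi^2$ in absolute value.
- *Only $S$ is active, and $S\not\supseteq U$.* Some edge of $U$ keeps its old column. By (1) and the old property 3, these cases contribute $\lesssim\Pi\theta$ in total.
- *Only $S$ is active, and $S\supseteq U$.* The contribution is $\pi_S\,\mathbb E\,\Phi^h_\tau(y_S^{(h)})$, up to an error at most $\pi_S\Pi$.

All errors together are $\lesssim\theta^{n+1}$. Up to such an error, $D_\tau(\tilde x)$ equals
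$$D_\tau(x)+\sum_{S\in\mathcal S,\ S\supseteq U}\pi_SD_\tau(y_S)=D_\tau(x)\,\mathbf 1\{U\notin\mathcal S\},$$
where the equality is Lemma 2(b). This finishes the case $U\in\mathcal S$.

If $U\notin\mathcal S$, its diameter exceeds $k(\ell+R)$. Join two nonempty sets $T_j$ when their distance is at most $\ell$. The resulting graph is disconnected, since otherwise $U$ would have diameter at most $kR+(k-1)\ell$. So $\Phi^h_\tau=\Phi^h_{\tau'}\Phi^h_{\tau''}$ for two local patterns whose supports are nonempty and more than $\ell$ apart. By the old property 2, the expectations factor, and
$$D_\tau(x)=D_{\tau'}(x)\,\mathbb E\,\Phi^1_{\tau''}(x^{(1)})+\mathbb E\,\Phi^0_{\tau'}(x^{(0)})\,D_{\tau''}(x).$$
Each product is $\lesssim\theta^n\cdot\theta$ in absolute value. This completes the induction. ∎

### 5.4 Proof of Theorem 2

Set $L=\lceil4/\gamma\rceil$ and $\theta=N^{-\gamma/2}$. We choose $R$ and $w\le1/3$ at the end. The constants hidden in $\lesssim$ depend on neither. Under hypothesis $h$, draw the array $x=x^{(h)}$ of Lemma 3 once, and use the weights
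$$p^i_e=w(2+x^i_e)\in[w,3w].$$
We bound the total variation distance between the two resulting laws of $M\le N^{1-1/r}$ cascades.

**Truncation.** Replace each cascade that infects more than $R$ nodes by its source and a symbol $*$. Such a cascade requires an open tree with $R$ edges that contains the source. There are at most $d^{2R}$ such trees, since each is traced by a walk of length $2R$. So a cascade is truncated with probability at most $(3wd^2)^R$.

**The law of one cascade.** Fix a source $u$, and let $E_u$ be the set of edges with an endpoint within distance $R$ of $u$. An untruncated cascade is determined by the results of at most $dR$ attempts, so there are at most $2^{dR}$ possible outcomes. The attempted edges form a subset of $E_u$ of diameter at most $R$.

In component $i$, the probability of an outcome is a product of factors $p^i_e$ or $1-p^i_e$ over distinct attempted edges. Each factor is an affine function of $x_e^i$ whose two coefficients have absolute values summing to at most one. The probability of $*$ is one minus the sum of the others. Averaging over $i$, every outcome has conditional probability
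$$\sum_Ta_TY_T^h(x),\qquad\text{with }\sum_T|a_T|\lesssim1. \tag{3}$$
Here $T$ ranges over subsets of $E_u$ of diameter at most $R$, and the coefficients do not depend on $h$.

**Groups of cascades.** Condition on the sources, which have the same law under both hypotheses. Link two cascades if their sources are within distance $(C+3)R$, and call the resulting connected classes *groups*. The sets $E_u$ of different groups are more than $CR$ apart. By property 2, the groups are independent under each hypothesis. So the total variation distance is at most the sum of the distances for the groups.

- *A group of at most $k$ cascades.* By (3), the probability of each joint outcome is a combination of expectations of $\Phi^h_\tau$ over local patterns. The number of outcomes and the total size of the coefficients are $\lesssim1$. By property 4, the distance is $\lesssim\theta^L$.
- *A group of $m>k$ cascades.* Compare each hypothesis with the single graph whose weights all equal $2w$, which corresponds to $x=0$. Given $x$, the cascades are independent. By (3), a cascade from $u$ is within distance $\lesssim\sum_{e\in E_u}\|x_e\|_\infty$ of its law at $x=0$. By property 3, the distance for the group is $\lesssim m\theta$.

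If a cascade lies in a group of more than $k$, then $k$ other cascades have sources within distance $k(C+3)R$ of its own. This has probability $\lesssim(M/N)^k$. Averaging over the sources and undoing the truncation, the total variation distance is at most
$$e^{C'R}\left(M\theta^L+\theta\,\frac{M^{r}}{N^{r-1}}\right)+2M(3wd^2)^R, \tag{4}$$
where $C'\ge C$ depends only on $d$, $\gamma$ and the problem.

**Parameters.** Put
$$\beta=\frac{\gamma}{4C'},\qquad R=\lceil\beta\ln N\rceil,\qquad w=\frac{e^{-2/\beta}}{3d^2}.$$
Then $e^{C'R}=O(N^{\gamma/4})$, so Lemma 3 applies for large $N$. Also $\theta^L\le N^{-2}$, $(3wd^2)^R\le N^{-2}$ and $M^r\le N^{r-1}$. Hence (4) is $O(N^{-\gamma/4})$.

Every mixture we drew is $w\eta\theta$-separated, and $w\eta\theta\ge N^{-\gamma}$ for large $N$. A test that solved the problem would force the distance to be at least $1/3$, which fails for large $N$. ∎

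## 6 Extension to Strongly Separated Mixtures

Both lower bounds take the separation to be small. Some restriction of this kind is necessary, because the exponent drops when the degrees are large compared with $1/\Delta^2$.

**Claim 4.** *Fix $d$ and $\Delta$. On graphs whose degrees all lie between $1+8/\Delta^2$ and $d$, Count(2) can be solved on $\Delta$-separated mixtures with $O(N^{2/3})$ cascades.*

*Proof.* Fix a source $u$. Let $X_v$ be the probability that $v$ is infected at time 1, and $Y_{vv'}$ the probability that both $v$ and $v'$ are. Put
$$\psi_u=\sum_{v\ne v'}Y_{vv'}(Y_{vv'}-X_vX_{v'}).$$
If $I^j_v$ indicates that the $j$-th cascade from $u$ infects $v$ at time 1, then $\sum_{v\neq v'}I^1_vI^1_{v'}I^2_v(I^2_{v'}-I^3_{v'})$ is an unbiased estimator of $\psi_u$, bounded by $d^2$.

For a single graph, $\psi_u=0$. For a balanced mixture, let $\delta_v=(p^1_{uv}-p^2_{uv})/2$. Then $Y_{vv'}=X_vX_{v'}+\delta_v\delta_{v'}$, as in [7]. Dropping the square $(\sum_vX_v\delta_v)^2$ and using $X_v\le1$,
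$$\psi_u\ge\sum_v\delta_v^2\Big(\sum_{v'\ne v}\delta_{v'}^2-1\Big)\ge2 .$$
The proof of Claim 1 now applies with $r=3$ and $\xi=1/2$. ∎

## 7 Conclusion

For separated mixtures that meet mild degree conditions, the number of components and the priors of two components can be found with far fewer cascades than nodes. The exponents are $1-1/(2K)$ and $5/6$. Among algorithms with polynomial dependence on $1/\Delta$, no graph of bounded degree allows a smaller exponent.

We leave three questions open. Theorem 2 lets the separation decrease slowly with $N$, and we do not know the exponent on a given connected graph when $\Delta$ is fixed. For $K\ge3$, our bounds do not match in $\Delta$. Finally, we have not determined the cost of estimating the priors of three or more components. Conditional independence testing also has different exponents when the tables are not equally likely [4], a regime whose lower bounds use the method of [5], so non-uniform sources may change our exponents too.

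## References

[1] B. Abrahao, F. Chierichetti, R. Kleinberg, A. Panconesi. Trace complexity of network inference. KDD, 2013.

[2] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[3] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[4] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing conditional independence of discrete distributions. STOC, 2018. arXiv:1711.11560.

[5] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.

[6] S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.

[7] J. Hoffmann, S. Basu, S. Goel, C. Caramanis. Learning mixtures of graphs from epidemic cascades. ICML, 2020. arXiv:1906.06057.

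[8] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[9] P. Netrapalli, S. Sanghavi. Learning the graph of epidemic cascades. SIGMETRICS, 2012.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[11] K. Sharma, X. He, S. Seo, Y. Liu. Network inference from a mixture of diffusion models for fake news mitigation. arXiv:2008.03450.

[12] B. Sturmfels, P. Zwiernik. Binary cumulant varieties. *Annals of Combinatorics*, 2013.

[13] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

## Appendix A: Proof of Theorem 3

Let $\eta$ be given by Lemma 2, and put $\Delta_0=\eta/4$ and $t=2\Delta/\eta\le1/2$. On the edge set $S$ of each connected component of $G$, draw an independent copy $y^{(h)}$ of the gadget in Lemma 2(a). Isolated nodes carry no information and can be ignored. Use the weights $(1+t\,y^i_e)/2$. They are $\Delta$-separated and lie in $[1/4,3/4]$.

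We give the test more information than the cascades contain. For each cascade, we reveal the source and the state of every edge in its connected component, written as $+1$ for open and $-1$ for closed.

Condition on the sources, and consider a connected component that contains $m$ of them. Its edge states form an element $\omega\in\{\pm1\}^{m\times S}$. Relative to the uniform law, their density is
$$f^h(\omega)=\mathbb E\prod_{j=1}^m\sum_i\alpha_i^h\prod_{e\in S}(1+t\,y^i_e\omega_{je})\ \ge\ 2^{-ms}.$$

The Fourier coefficient of $f^h$ at $(T_1,\dots,T_m)$ is $t^{\sum_j|T_j|}\,\mathbb E\prod_jY^h_{T_j}(y^{(h)})$. If at most $r-1$ of the sets are nonempty, it is the same for both hypotheses, by Lemma 2(a). Otherwise the two coefficients differ by at most $2t^r$. By Parseval's identity,
$$\mathrm{KL}(f^1\,\|\,f^0)\le\chi^2(f^1\,\|\,f^0)\le4\cdot4^{ms}\,t^{2r}\,\mathbf 1\{m\ge r\}.$$

A connected component has at most $s+1$ nodes, so it receives exactly $m$ of the $M$ sources with probability at most $((s+1)M/N)^m/m!$. Given the sources, the connected components are independent, and there are at most $N$ of them. For $M\le N$, the total divergence is therefore at most
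$$4Nt^{2r}\sum_{m\ge r}\frac{(4^s(s+1)M/N)^m}{m!}=O\!\left(N\Big(\frac{M\Delta^2}{N}\Big)^{r}\right).$$

If also $M\le cN^{1-1/r}/\Delta^2$ for a small enough $c$, Pinsker's inequality puts the total variation distance below $1/3$. So no test solves the problem. ∎
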